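# Identification of Piecewise-Constant Parameters without Dwell Time: Identifiability and Optimal Accuracy for Smooth Regressors

Claude

*Autonomous unpublished manuscript*

*Abstract*—The identification of $n\ge2$ jumping parameters of a linear regression equation (LRE) from one output over a finite time range is considered. The jump times are unknown and may be dense, so no filter window need be free of jumps. For a $C^n$ regressor, parameters with summable jumps are shown to be identifiable if and only if the regressor is finitely exciting on every subinterval. For a $C^n$ regressor with nonvanishing Wronskian, the best possible error outside a small fraction of time is found up to constant factors. If the $p$th powers of the jump sizes have a bounded sum, $0<p<1$, and the noise is bounded by a small $\delta$, this error is of order $\delta^{(1-p)^{n-1}}$. It is attained by a causal regressor extension with nested delays tuned to $p$ and $\delta$. Deterministic estimators of fixed order that are linear in the output attain only $\delta^{1-(n-1)p}$ for $p<1/(n-1)$. For $p>1/(n-1)$, their worst-case error does not vanish with the noise. The optimal exponent under white noise is also determined.

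## I. INTRODUCTION

Integral-based filters allow one to identify constant LRE parameters under finite excitation (FE). When the parameters jump, such filters store a superposition of different regressions. The available remedies can be divided into three groups.

1) The filters are restarted on a schedule. In [1], a scalar regression, supposed to come from the dynamic regressor extension and mixing (DREM) procedure [2], is normalized and integrated over short windows. Exponential decay of the error is proved in the windows that contain no jump. The hybrid estimator [3] also relies on intervals of constant parameters.

2) The filters are restarted at the jumps, which are either known [4] or detected [5]. An exciting interval between consecutive jumps is required.

3) The parameters are assumed to take finitely many values, each supported by enough samples [6], [7].

Each of these approaches needs an exciting set of data generated by a single parameter value. The parameter model of [1], an arbitrary sum of step functions, does not provide such a set. Moreover, the DREM filters do not commute with the jumps [5], so the scalar regression itself is in doubt. It is therefore natural to ask whether a parameter vector can be identified when *every* window contains jumps, and how accurately.

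In this paper both questions are answered for smooth regressors, with four results.

- For a $C^n$ regressor, FE on every subinterval is necessary and sufficient to identify all parameters with summable jumps. For an analytic regressor, FE alone is enough (Theorem 1).
- For a $C^n$ regressor with nonvanishing Wronskian, the optimal error outside a small fraction of time is, up to constants, the $(n-1)$-fold iterate of an explicit function at the noise level. It is attained by a causal DREM law that knows bounds on the noise and on the jump sizes (Theorems 2 and 3).
- For the same regressors and $n\ge3$, deterministic fixed-order estimators that are linear in the output are strictly suboptimal. Beyond a sharp threshold on the jump sizes, their worst-case error does not tend to zero (Theorem 4).
- For the same regressors, the optimal exponent under white noise is found (Theorem 5).

Consequences for linear and nonlinear plants are also derived.

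Several of the tools are known. The Wronskian argument is that of differential-algebraic identifiability [8], with jump functions in the role of constants. The way in which sawtooth functions decouple a function from its derivative in $L_p$, $p<1$, was studied in [9]. The lower bounds use the two-point argument of optimal recovery [10], barycentric spanners [11] and moment matching [12]. Jump processes serve a related purpose in [13]. The proof of Corollary 3 follows the argument of [14].

Section II gives the notation, and Section III states the problem. The estimation law is constructed in Section IV and analyzed in Section V. Section VI contains an example, and the theorems are proved in the Appendix.

## II. PRELIMINARIES

The time range is scaled to $[0;1)$, and $m=n-1\ge1$. The Euclidean and induced norms are denoted by $\|\cdot\|$, the Lebesgue measure of a set $E$ by $|E|$, and its indicator by $1_E$. The jump of $f$ at $s$ is $[f](s)=f(s)-f(s-)$. The positive constants $c$ and $C$ may change from line to line.

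**Definition 1.** *The regressor $\varphi$ is finitely exciting on an interval $I$ if $\int_I\varphi\varphi^Tdt$ is positive definite.*

**Definition 2.** *A right-continuous function $f$ is a special function of bounded variation ($f\in\mathrm{SBV}$) if*

$$f(t)=f(0)+\int_0^tDf(s)\,ds+\sum_{0<s\le t}[f](s),\tag{1}$$

*where $Df$ is integrable and the series converges absolutely. It is a jump function if $Df=0$. It belongs to $S^m$ if $f,Df,\dots,D^mf$ have versions in* SBV.

The jump times in (1) may be dense. The class SBV is closed under products and under composition with $C^1$ maps, and $D$ obeys the usual product and chain rules [15, Theorem 3.96]. In particular, polynomials in jump functions are jump functions.

**Definition 3.** *A gauge is a nondecreasing function $G$ on $[0;\infty)$ such that $G(0)=0$ and $G(x)/x$ is positive and nonincreasing for $x>0$.*

Every gauge is subadditive. Indeed, if $0<x=\sum x_i<\infty$, then $G(x)=\sum x_iG(x)/x\le\sum G(x_i)$.

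## III. PROBLEM STATEMENT

The vector LRE is considered:

$$y(t)=\varphi^T(t)\Theta(t)+w(t),\qquad \Theta(t)=\Theta_0+\sum_i\theta_i1_{[t_i;1)}(t).\tag{2}$$

Here $y\in\mathbb R$ and $\varphi\in\mathbb R^n$ are measured. The jump function $\Theta$, including its distinct jump times $t_i$, is unknown.

**Definition 4.** *For a gauge $G$ and $\delta>0$, the pair $(\Theta,w)$ is admissible if $w$ is measurable and*

$$\sum_iG(\|\theta_i\|)\le1,\qquad |w(t)|\le\delta.\tag{3}$$

For example, $G(x)=1/k$ for $x>0$ allows $k$ arbitrary jumps, whereas $G(x)=x^p$ allows infinitely many. No spacing of the jumps is required.

The error $\tilde\Theta=\hat\Theta-\Theta$ cannot be small at all instants, since a jump orthogonal to $\varphi$ is initially invisible. It is therefore measured outside a fraction $\eta\in(0;1)$ of the time range.

**Definition 5.** *An estimator has accuracy $r$ at level $\eta$ if $|\{t:\|\tilde\Theta(t)\|>r\}|\le\eta$ for every admissible pair. For a randomized estimator the expected measure is used. The infimum of $r$ over all estimators, including noncausal and randomized ones, is denoted by $R(\delta,\eta)$.*

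For $\varphi\in S^m$, let the Wronskian matrix be introduced:

$$W=[\varphi,\ D\varphi,\ \dots,\ D^m\varphi]^T.\tag{4}$$

Its least singular value is $\sigma(t)$, and its first $j$ rows form the matrix $W_j$. The two-sided bounds use the following condition.

**Assumption 1.** *$\varphi\in C^n[0;1]$, and $\det W\ne0$ on $[0;1]$.*

It is required to decide when the noise-free output determines $\Theta$, to find $R(\delta,\eta)$, and to attain this accuracy causally.

## IV. MAIN RESULT

A jump function satisfies $D\Theta=0$. Hence $(y,Dy,\dots,D^my)^T=W\Theta$ in the absence of noise. The task is to approximate $D$, which ignores jumps, whereas a smoothing differentiator averages them in.

### A. Nested Differences

Let the difference and averaging operators be defined as

$$\nabla_hf(t)=\frac{f(t)-f(t-h)}h,\qquad M_hf(t)=\frac1h\int_{t-h}^tf(s)\,ds.$$

For delays $0<h_1\le\dots\le h_m$ with $T=\sum h_i<1$, put

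$$H_0f=f,\qquad H_j=\nabla_{h_j}\cdots\nabla_{h_1},$$

$$U_i=[0;h_1+\dots+h_i]+\{0,h_{i+1}\}+\dots+\{0,h_m\}.\tag{5}$$

The set $U_i$ is spread over the window $U_m=[0;T]$, but its measure is only

$$|U_i|\le2^{m-i}ih_i\le2^mh_i.\tag{6}$$

**Proposition 1.** *Let $f\in S^m$, and let $J_f$ be the atomic measure with masses $\max_{j\le m}\|[D^jf](s)\|$. Then, for $t\ge T$ and $0\le j\le m$,*

$$\big\|H_jf(t)-M_{h_1}\cdots M_{h_j}D^jf(t)\big\|\le2^m\sum_{i=1}^m\frac{J_f(t-U_i)}{h_i\cdots h_m}.\tag{7}$$

*Proof.* By (1),

$$\nabla_{h_i}D^{i-1}f=M_{h_i}D^if+r_i,\qquad r_i(t)=\frac1{h_i}\sum_{t-h_i<s\le t}[D^{i-1}f](s).$$

The difference and averaging operators commute. So the difference in (7) equals

$$\sum_{i\le j}\nabla_{h_j}\cdots\nabla_{h_{i+1}}M_{h_{i-1}}\cdots M_{h_1}r_i(t).$$

The $i$th term involves only the jumps in $t-U_i$, and its norm is at most $2^{j-i}J_f(t-U_i)/(h_i\cdots h_j)$. As all delays are less than one, (7) follows. ∎

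Thus the jumps that are amplified most must fall into the smallest set.

### B. Choice of Delays and Estimation Law

Let the error levels and the delays be defined recursively:

$$a_0=\delta,\qquad a_i=\frac{a_{i-1}}{\eta\min\{1,G(a_{i-1})\}},\qquad h_i=\frac{1}{m2^{m+2}}\cdot\frac{a_{i-1}}{a_i}.\tag{8}$$

Both sequences are nondecreasing, and $T\le\eta$. With $C$ depending only on $n$,

$$\frac{a_{i-1}}{h_i\cdots h_m}\le Ca_m.\tag{9}$$

**Proposition 2.** *Let $J$ be a finite atomic measure with $\sum_sG(J\{s\})\le2$. There is a set $E\supset[0;T)$ with $|E|\le\eta$ such that*

$$J(t-U_i)\le a_{i-1},\qquad i=1,\dots,m,\quad t\notin E.\tag{10}$$

*Proof.* If $J(t-U_i)>a_{i-1}$, then subadditivity gives

$$G(a_{i-1})\le\sum_{s\in t-U_i}G(J\{s\}).$$

The integral of the right-hand side over $t$ is at most $2|U_i|$. By (6) and (8), such instants have measure at most $2^{m+1}h_i/G(a_{i-1})\le\eta/(2m)$. It remains to sum over $i$ and to add $T\le\eta/8$. ∎

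The DREM procedure [2] is now applied with the operators (5):

$$\Upsilon=[H_0y,\dots,H_my]^T,\qquad \Omega=[H_0\varphi,\dots,H_m\varphi]^T,$$

$$\hat\Theta(t)=\frac{\operatorname{adj}\Omega(t)\,\Upsilon(t)}{\det\Omega(t)}.\tag{11}$$

The estimate is set to zero if $t<T$ or $\det\Omega(t)=0$.

**Remark 1.** The law (11) is causal and uses at most $2^{n-1}$ samples at each instant. It does not detect the jumps. If a window is free of jumps and noise, and $\det\Omega\ne0$, then the estimate is exact.

## V. IDENTIFIABILITY AND ERROR ANALYSIS

The noise-free case is considered first.

**Theorem 1.** *Let $\varphi\in S^m$. The following statements are equivalent:*

*1) distinct jump functions $\Theta$ produce distinct outputs $\varphi^T\Theta$;*

*2) there is no subinterval on which $\det W\equiv0$.*

*If $\varphi\in C^n[0;1]$, they are equivalent to FE on every subinterval. If $\varphi$ is analytic on $[0;1]$, they are equivalent to FE on $[0;1]$.*

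See Appendix A for the proof.

**Remark 2.** FE on every subinterval is a vector counterpart of Assumption 2 of [1]. Without smoothness it is insufficient. Let $g$ be a strictly increasing jump function and $\varphi=(1,t,\int_0^tg)^T$. This regressor is FE on every subinterval, but $D^2\varphi=0$, so $\det W\equiv0$.

The next theorem allows the regressor and its derivatives to jump, as happens when they are generated by the plant.

**Theorem 2.** *Let $\varphi\in S^m$ and $K\ge1$ satisfy $\|W\|\le K$, $\|DW\|\le K$ and $\sum_sG(\|[W](s)\|/K)\le1$. For every admissible pair there is a set $E$ with $|E|\le\eta$ such that the law (8), (11) ensures*

$$\|\tilde\Theta(t)\|\le CKa_m/\sigma(t)\tag{12}$$

*at every $t\notin E$ with $\sigma(t)\ge CK(T+a_m)$. If $W$ is continuous, then $\sigma(t)\ge CKT$ is enough. The constant $C$ depends only on $n$.*

See Appendix B for the proof.

**Theorem 3.** *Let Assumption 1 hold. There are $c,C,\eta_0>0$, depending only on $\varphi$, such that the following is true for every gauge and every $\eta\le\eta_0$:*

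*1) if $G(a_m)\le1/(4m)$, then*

$$c\,a_m\le R(\delta,\eta)\le C\,a_m,\tag{13}$$

*and the upper bound is attained by (11);*

*2) $R(\delta,\eta)\to0$ as $\delta\to0$ if and only if $G(x)/x\to\infty$ as $x\to0$.*

See Appendix C for the proof.

Table I evaluates (8) for several gauges. The first row holds for $k\ge4m$, and the next two hold for sufficiently small $\delta$.

TABLE I. OPTIMAL ACCURACY UNDER BOUNDED NOISE

| Gauge for small $x>0$ | Order of $R(\delta,\eta)$ |
|---|---|
| $1/k$ for all $x>0$ ($k$ jumps) | $\delta\,(k/\eta)^{n-1}$ |
| $x^p$, $0<p<1$ | $\delta^{\gamma}\eta^{-(1-\gamma)/p}$, where $\gamma=(1-p)^{n-1}$ |
| $x\ln(e/x)$ | $1/(\eta\ln\ln\cdots\ln(1/\delta))$, with $n-1$ logarithms |
| $x$ | does not tend to zero with $\delta$ |

The law (11) contains delay lines. It is shown next that they cannot be replaced by a fixed number of linear filters.

**Definition 6.** *A deterministic causal estimator is linear of order $N$ if it has two properties. First, up to a term independent of $y$, $\hat\Theta(t)$ is a linear function of $y$. Second, for every $\tau$, the estimates at $t\ge\tau$ depend on $y|_{[0;\tau)}$ only through a linear map $z_\tau$ with values in $\mathbb R^N$. All these maps are bounded in the supremum norm and may depend arbitrarily on $\varphi$, $\delta$ and $G$.*

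The definition covers gradient laws, least squares with forgetting, and DREM with finite-order filters, whenever the gains and resets are driven by time and the regressor. In particular, it covers the law of [1] preceded by such a DREM stage. Resets triggered by the output, as in [5], are not covered.

**Theorem 4.** *Let Assumption 1 hold, and let $G(x)=x^p$ with $0<p<1$. Let $\delta\le1$ and $\eta<1/2$. If a linear estimator of order $N$ has accuracy $r$ at level $\eta$, then*

$$r\ge\frac{c}{(N+n)^{1+1/p}}\cdot\begin{cases}\delta^{1-mp},&p<1/m,\\ (\ln(2/\delta))^{-1-1/p},&p=1/m,\\ 1,&p>1/m,\end{cases}\tag{14}$$

*where $c$ depends only on $\varphi$ and $p$. For $p<1/m$ and fixed small $\eta$, the rate $\delta^{1-mp}$ is attained with $N=2n$.*

See Appendix D for the proof.

For $n\ge3$ one has $1-mp<(1-p)^m$, so these estimators are suboptimal for every $p\in(0;1)$.

Finally, let the measurement be $dZ=\varphi^T\Theta\,dt+\varepsilon\,dB$, where $B$ is a Wiener process. Let $R_{\rm wn}(\varepsilon,\eta)$ be defined as in Definition 5, with the expectation also taken over the noise.

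**Theorem 5.** *Let Assumption 1 hold, let $G(x)=x^p$ with $0<p<1$, and let $\eta$ be fixed and sufficiently small. Then, for every $\kappa>0$ and all sufficiently small $\varepsilon$,*

$$c_\kappa\,\varepsilon^{\beta+\kappa}\le R_{\rm wn}(\varepsilon,\eta)\le C\varepsilon^{\beta},\qquad \beta=\frac{2(1-p)^{n-1}}{2+p}.\tag{15}$$

*The upper bound is attained causally. The constants may depend on $\varphi$, $p$ and $\eta$.*

See Appendix E for the proof. The following corollaries are proved in Appendix F.

**Corollary 1.** *Let $\varphi$ be analytic and FE on $[0;1]$, and let $G(x)=x^p$ with $0<p<1$. For fixed small $\eta$, $R(\delta,\eta)$ is of exact order $\delta^{(1-p)^{n-1}}$ as $\delta\to0$.*

**Corollary 2.** *Let Assumption 1 hold and $\eta\le\eta_0$. Let (11) be evaluated only at the instants $\tau+kT$ and held between them, where $\tau$ is uniform on $[0;T)$ and independent of $(\Theta,w)$. This estimator has accuracy $Ca_m$ at level $2\eta$. For each $\tau$ it is linear of order $2n$.*

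So periodically reset windows become optimal once their weights are nested differences and their phase is random.

**Corollary 3.** *Let $\dot x=A(t)x+B(t)u$ with $x\in\mathbb R^d$, where $A,B$ are jump functions and every pair $(A(t),B(t))$ is controllable. Let $u\in C^\infty[0;1]$, and let $(u,\dot u,\dots,u^{(d)})$ be FE on every subinterval. Then the trajectory $(x,u)$ determines $A$ and $B$ among jump functions.*

**Corollary 4.** *Let $x\in\mathrm{SBV}$, which may contain both states and parameters, stay in a known compact set $X$ and satisfy*

$$Dx=F(x,t),\qquad y=\chi(x,t)+w,\qquad \sum_sG(\|[x](s)\|)\le1,\qquad |w|\le\delta,$$

*where $F$ and $\chi$ are known smooth functions. For some $m\ge1$, let $O_t(x)$ collect $\chi$ and its first $m$ derivatives along the flow of $F$. Suppose that $\|O_t(x)-O_t(x')\|\ge\sigma_0\|x-x'\|$ on $X$ for all $t$, with $\sigma_0>0$. Then, for small $\eta$, $x$ is estimated causally with accuracy $Ca_m$ at level $\eta$.*

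## VI. NUMERICAL EXAMPLE

Let $n=3$ and $\varphi=(1,t,t^2/2)^T$. All values below are computed in closed form; no simulation is reported.

### A. Noise-Free Case

The third component of (11) is

$$\hat\Theta_3(t)=\frac{y(t)-y(t-h_1)-y(t-h_2)+y(t-h_1-h_2)}{h_1h_2}.$$

A jump of size $x$ in $\Theta_1$ perturbs it by $\pm x/(h_1h_2)$ on two intervals of length $h_1$, and nowhere else.

Let $\Theta_1$ jump by $0.002^{4/3}$ every $0.002$ time units, which is admissible for $p=3/4$. With $h_1=h_2=10^{-3}$, the error of $\hat\Theta_3$ has magnitude about $252$ at every instant after the first jump. With $h_1=10^{-6}$ and $h_2=10^{-3}$, it is zero for $t\ge T$ outside a set of measure at most $10^{-3}$.

### B. Noise-Contaminated Case

Let $f_2=b$. Let $f_1$ be the integral of $f_2$, reset every $\ell_2$ time units, and let $f_0$ be the integral of $f_1$, reset every $\ell_1$ time units. Then $\Theta=W^{-1}(f_0,f_1,f_2)^T$ is piecewise constant, $\Theta_3=b$, and the output $f_0$ does not exceed $b\ell_1\ell_2$.

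For $\ell_2=b$ and $\ell_1=b^2$, the square roots of the jump sizes have a sum that is bounded independently of small $b$. A parameter of size $b$ is thus hidden by noise of size $b^4$. For instance, $\Theta_3=0.1$ is hidden by noise of size $10^{-4}$ with fewer than 100 jumps. Table II lists the exponents for other values of $p$.

TABLE II. EXPONENTS OF THE NOISE LEVEL FOR $n=3$

| $p$ | Optimal, bounded noise | Linear of fixed order, bounded noise | Optimal, white noise |
|---|---|---|---|
| 1/4 | 9/16 | 1/2 | 1/2 |
| 1/2 | 1/4 | at best logarithmic | 1/5 |
| 3/4 | 1/16 | no convergence | 1/22 |

## VII. CONCLUSION

For smooth regressors that are exciting on every subinterval, jump-free windows are not needed to identify parameters with summable jumps. Under Assumption 1, the price of their absence is given by the recursion (8), which takes one step for each additional parameter. Nested delays attain this accuracy. For $n\ge3$ and power gauges, deterministic linear filters of fixed order do not.

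The proposed law requires the gauge and the noise level to be known, and its guarantee excludes a small fraction of time. The sharp logarithmic factors under white noise, and the optimal accuracy for rough regressors, are not determined here.

## APPENDIX

### A. Proof of Theorem 1

Let 2) hold, and let $\varphi^T\Theta=0$ for a jump function $\Theta$. Applying $D$ repeatedly gives $W\Theta=0$ almost everywhere, and hence everywhere by right-continuity. So $\Theta$ vanishes on a dense set, and therefore identically. By linearity, 1) follows.

Conversely, let $\det W\equiv0$ on an open interval $I$. If $\varphi\equiv0$ on $I$, then 1) clearly fails. Otherwise, let $k\le m$ be the largest index for which $W_k$ has rank $k$ at some point of $I$. On a right neighborhood $I'$ of that point, some $k\times k$ minor of $W_k$ is bounded away from zero. By maximality of $k$, the row $D^k\varphi^T$ lies in the row space of $W_k$ on $I'$.

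Solve $W_k\xi=0$ on $I'$, with the $n-k$ coordinates outside this minor fixed at $(1,0,\dots,0)$. By Cramer's rule, $\xi\in\mathrm{SBV}$. All rows of $DW_k$ lie in the row space of $W_k$, so

$$0=D(W_k\xi)=W_kD\xi.$$

The fixed coordinates of $D\xi$ vanish, whence $D\xi=0$. Thus $\xi1_{I'}$ is a nonzero jump function with zero output, and 1) fails.

If $\varphi\in C^n$, this $\xi$ is continuous, hence constant, and FE fails on $I'$. In the other direction, failure of FE on a subinterval gives a constant null vector there, which contradicts 1). For analytic $\varphi$, a constant null vector on a subinterval is a null vector on $[0;1]$. ∎

### B. Proof of Theorem 2

Let $J$ have the masses $\max\{\|[\Theta](s)\|,\|[W](s)\|/K\}$, and let $E$ be given by Proposition 2. Fix $t\notin E$. By (10) with $i=m$, for $s\in[t-T;t]$,

$$\|\Theta(s)-\Theta(t)\|\le a_{m-1},\qquad \|W(s)-W(t)\|\le K(T+a_{m-1}).\tag{B1}$$

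Proposition 1 for $\varphi$, together with (9), (10) and (B1), gives

$$\|\Omega(t)-W(t)\|\le CK(T+a_m).$$

The term $a_m$ is absent if $W$ is continuous. The condition on $\sigma(t)$, with a large enough constant, therefore implies $\|\Omega^{-1}(t)\|\le2/\sigma(t)$.

Put $g(s)=\varphi^T(s)(\Theta(s)-\Theta(t))$. Then

$$\Omega(t)\tilde\Theta(t)=\big(H_jg(t)+H_jw(t)\big)_{j=0}^m.\tag{B2}$$

Since $D^jg=D^j\varphi^T(\Theta-\Theta(t))$, it holds that $|D^jg|\le Ka_{m-1}$ on $[t-T;t]$. The jumps are

$$[D^jg](s)=D^j\varphi^T(s-)[\Theta](s)+[D^j\varphi]^T(s)\,(\Theta(s)-\Theta(t)).$$

The last term vanishes if $W$ is continuous. Otherwise, the condition on $\sigma(t)\le K$ forces $a_{m-1}\le1$. In both cases $J_g\le2KJ$ on $[t-T;t]$.

Proposition 1 now yields $|H_jg(t)|\le CKa_m$. By (9), also $|H_jw(t)|\le2^m\delta/(h_1\cdots h_m)\le Ca_m$. Substitution into (B2) proves (12). ∎

### C. Proof of Theorem 3

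As $T\le\eta$ and $\sigma$ is bounded away from zero, Theorem 2 gives $R\le Ca_m$ for small $\eta_0$. For the lower bound, a parameter of size $ca_m$ with output at most $\delta$ is constructed.

*Grids.* Take a half-open interval $I$ of length $3\eta$. Choose integers $k_i\ge0$ with

$$2mG(a_{i-1})\le2^{-k_i}<4mG(a_{i-1}),\qquad i=1,\dots,m.$$

Divide $I$ into cells of level $i$ and length $\ell_i=3\eta2^{-k_i}$. These partitions are nested, level 1 being the finest, and $\ell_i\le12m\,a_{i-1}/a_i$. Put $b_m=c_0a_m$ and $b_{i-1}=b_i\ell_i$, where $c_0$ is chosen below. Then

$$b_i\le c_0(12m)^ma_i.\tag{C1}$$

*Construction.* Let $\nu(t)$ be a $C^1$ unit vector spanning $\ker W_m(t)$. Let $W_j^+$ be the pseudoinverse of $W_j$, which is also $C^1$. Denote by $s_j(t)$ the left end of the level-$j$ cell containing $t$. Define

$$v_m(t)=b_m\nu(s_m(t)),$$

$$d_j=W_j^+W_jv_{j+1},\qquad v_j(t)=v_{j+1}(t)-d_j(s_j(t)),\qquad j=m-1,\dots,1.$$

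Each $v_j$ is constant on the level-$j$ cells, and $W_jv_j$ vanishes at their left ends. It is claimed that

$$\|W_{j+1}v_j\|\le Cb_j,\qquad \|W_jv_j\|\le Cb_{j-1}.\tag{C2}$$

The first inequality is clear for $j=m$. For every $j$, the first implies the second by integration over a cell, since the entries of $\dot W_jv_j$ are entries of $W_{j+1}v_j$. The second inequality at $j+1$ bounds $d_j$ by $Cb_j$, and it also bounds $\dot d_j$ by $Cb_j$ inside the level-$(j+1)$ cells. This gives the first inequality at $j$, and (C2) follows by downward induction.

*Jumps.* The function $v_m$ jumps by at most $Cb_{m-1}$. The correction $d_j(s_j(t))$ jumps by at most $Cb_j\ell_j=Cb_{j-1}$ inside the level-$(j+1)$ cells. At nodes of a level $i>j$, it jumps by at most $Cb_j\le Cb_{i-1}$. Hence $v_1$ jumps by at most $Cb_{i-1}$ at an interior node whose coarsest level is $i$.

Let $\Theta^*=v_11_I$. Since $\|v_1-v_m\|\le C\eta b_m$, a small $\eta_0$ ensures that

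$$b_m/2\le\|\Theta^*\|\le2b_m\quad\text{on }I.$$

By (C1) and (C2), $c_0$ can be chosen so that $|\varphi^T\Theta^*|\le\delta$ and $2b_m\le a_m$, and so that the jumps at the interior nodes of coarsest level $i$ are at most $a_{i-1}$. Including the two ends of $I$, the sum in (3) is at most

$$\sum_{i=1}^m2^{k_i}G(a_{i-1})+2G(a_m)\le\frac12+\frac1{2m}\le1.$$

*Conclusion.* Both pairs $\pm(\Theta^*,-\varphi^T\Theta^*)$ are admissible and produce $y\equiv0$. At each $t\in I$, any estimate is at distance at least $b_m/2$ from one of the two parameters. For one of them, this happens on a set of expected measure at least $3\eta/2>\eta$. So (13) holds.

If $G(x)/x\to\infty$, then (8) gives $a_m\to0$ as $\delta\to0$, and $R\to0$. Otherwise, $G(x)\le Lx$ for some $L$. In this case sample $b\nu(t)1_I$ on a grid of step $\ell$. The resulting jump function has variation at most $Cb$ and output at most $Cb\ell$. It satisfies (3) for $b=c/L$, and its output is below any given $\delta$ for small $\ell$. The same two-point argument gives $R\ge c/L$ for all $\delta>0$. ∎

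### D. Proof of Theorem 4

Let $\mathcal L$ be the linear part of the estimator, and put $N'=N+n$. For $s\le t$, the error caused by a jump $\xi$ at time $s$ is

$$\Gamma_t(s)\xi=\mathcal L[\varphi^T\xi1_{[s;1)}](t)-\xi.$$

Take a dyadic $\ell$ with $\delta^p/2<\ell\le\delta^p$.

*Step 1: the responses cannot all be small.* Let $I=[\tau;\tau+\ell)$ be a dyadic cell, and let $\nu$ be a unit vector in $\ker W_m(\tau)$. The signal $w_I=\varphi^T\nu1_I$ is bounded by $C\ell^m$. Define

$$v(s)=\nu-\frac{\varphi(s)\varphi^T(s)\nu}{\|\varphi(s)\|^2}\quad(s\le\tau),\qquad v(s)=\nu\quad(s\ge\tau).$$

This function is continuous, and $\|\dot v(s)\|\le C(\tau-s)^{m-1}$ for $s<\tau$. Its output $\varphi^Tv$ coincides with $w_I$ up to the end of $I$.

The binary expansion of $\tau$ splits $[0;\tau)$ into dyadic intervals $Q$ of distinct decreasing lengths. On each of them $\tau-s\le2|Q|$, so the variation of $v$ there is at most $C|Q|^m$. Approximate $v$ uniformly by step functions, and use linearity and causality. For $t\in I$, this bounds $\|\mathcal L[w_I](t)-\nu\|$ and gives

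$$1\le\|\mathcal L[w_I](t)\|+\|\Gamma_t(0)\|+C\sum_Q|Q|^m\sup_{s\in Q}\|\Gamma_t(s)\|.\tag{D1}$$

*Step 2: finitely many jumps represent all others.* Let $Q$ be any dyadic interval with $|Q|\ge\ell$ and right end $\tau_Q$. For $s\in Q$ and $t\ge\tau_Q$, the vector $\Gamma_t(s)\xi$ is the image, under a linear map depending only on $Q$ and $t$, of

$$\big(z_{\tau_Q}(\varphi^T\xi1_{[s;\tau_Q)}),\ \xi\big)\in\mathbb R^{N'}.$$

For $\|\xi\|=1$, these vectors form a bounded set. Select from it a basis of its span whose volume is at least half of the supremum. By Cramer's rule, every vector of the set has coefficients of modulus at most 2 in this basis. Therefore, for all $t\ge\tau_Q$,

$$\sup_{s\in Q}\|\Gamma_t(s)\|\le2N'\max_{\text{selected }(s,\xi)}\|\Gamma_t(s)\xi\|.\tag{D2}$$

*Step 3: one admissible pair.* For dyadic $u\in[\ell;1]$, let the weights $\pi_u$ be proportional to $u^{(mp-1)/2}$ and sum to one. Put $\rho_u=(u\pi_u/N')^{1/p}$. With independent random signs and the coordinate vectors $e_i$, define

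$$\Theta=\sum_{i=1}^n\pm e_i+\sum_Q\ \sum_{\text{selected }(s,\xi)}\pm\rho_{|Q|}\,\xi1_{[s;1)},\qquad w=c\delta\ell^{-m}\sum_I\pm w_I.$$

This pair is admissible, since $\sum_uN'\rho_u^p/u=1$.

The error at time $t$ is a fixed vector plus a sum with independent signs. Let $\mu(t)$ be the largest norm of a summand. By (D1) and (D2),

$$1\le C\mu(t)\Big(\frac{\ell^m}{\delta}+1+(N')^{1+1/p}\sum_uu^{m-1/p}\pi_u^{-1/p}\Big).$$

The last sum is $O(\ell^{m-1/p})$ for $mp<1$, $O((\ln(2/\delta))^{1+1/p})$ for $mp=1$, and $O(1)$ for $mp>1$. So $\mu(t)$ is at least the right-hand side of (14).

For any values of the other signs, at least one sign of the largest summand gives $\|\tilde\Theta(t)\|\ge\mu(t)$. By averaging over the signs, some admissible pair has such an error on a set of measure at least $1/2$. This proves (14).

*Attainment.* Use (11) with equal delays $h=c\eta\delta^p$, evaluate it at the multiples of $T=mh$, and hold the result. Then $n$ accumulators and $n$ held values suffice. For $t\ge2T$, (B2) bounds the error by

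$$Ch^{-m}\Big(\delta+\sum_{t-2T\le t_i\le t}\|\theta_i\|\Big).$$

As in Proposition 2, the sum exceeds $\delta$ on a set of measure at most $2T\delta^{-p}$. For small $c$, this gives accuracy $C\eta^{-m}\delta^{1-mp}$ at level $\eta$. ∎

### E. Proof of Theorem 5

*Upper bound.* Design (8) for $\delta=\varepsilon^{2/(2+p)}$ and the level $\eta/2$. Replace each $H_j$ by $H_jM_{h_1}$, where $M_{h_1}y$ means $\nabla_{h_1}Z$. This replaces $U_i$ by $U_i+[0;h_1]$, whose measure is still at most $2^mh_i$, and $T$ by $T+h_1$. So the estimates of Appendix B for $\Omega$ and $g$ remain valid.

The averaged noise has standard deviation $\varepsilon/\sqrt{h_1}\le C\delta$. Its contribution to (B2) therefore has standard deviation at most $Ca_m\le C\varepsilon^\beta$. Chebyshev's inequality accounts for the remaining $\eta/2$.

*Lower bound.* Take $\Theta^*$ from Appendix C with $\delta=\varepsilon^{(2+\kappa)/(2+p)}$. Its finest cells have length $\ell_1$ of order $\delta^p$. For small $\eta$, there is a constant unit vector $e$ with $\varphi^Te\ge c$ on $I$. Put

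$$g=\varphi^T\Theta^*/(\varphi^Te).$$

On each finest cell, $g$ vanishes at the left end, and $|\dot g|\le C\delta/\ell_1$ by (C2).

Fix an integer $q$. Since a Vandermonde matrix is invertible, there are finite nonnegative measures $\lambda_0,\lambda_1$ on $\{1,\dots,q\}$ with

$$\int x\,d(\lambda_0-\lambda_1)=1,\qquad \int x^k\,d(\lambda_0-\lambda_1)=0,\quad k=2,\dots,q.$$

For $i=0,1$, take independently in each cell a Poisson set of points $(s,x)$ with intensity $\delta^{-1}|\dot g(s)|\,ds\,\lambda_i(dx)$. Its mean size is bounded in terms of $q$. On that cell put

$$X_i(t)=\delta\sum_{s\le t}x\,\operatorname{sgn}\dot g(s),$$

and put $X_i=0$ outside $I$. Consider the two random parameters

$$\Theta^{(0)}=c_1eX_0,\qquad \Theta^{(1)}=c_1(\Theta^*+eX_1).$$

Including the resets at the cell ends, the expected sum in (3) is at most $C_qc_1^p$. So, for a small $c_1=c_1(q)$, each parameter satisfies (3) with probability at least $9/10$.

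Within a cell, the joint cumulant of $X_i(t_1),\dots,X_i(t_k)$ is

$$\delta^{k-1}\int x^kd\lambda_i\ \int_{s\le\min t_j}|\dot g|\,(\operatorname{sgn}\dot g)^k\,ds.$$

Hence $X_0$ and $g+X_1$ have the same joint moments up to order $q$. So do the two outputs $f^{(i)}=\varphi^T\Theta^{(i)}$.

For a fixed output $f$ on a cell, the likelihood ratio with respect to pure noise is $\exp(u\zeta-u^2/2)$. Here $u=\|f\|_{L_2}/\varepsilon$, and $\zeta$ is standard normal under pure noise. The $k$th term of its expansion in powers of $u$ is the multiple Wiener integral of $f^{\otimes k}/(k!\,\varepsilon^k)$. By Taylor's formula for a shifted Gaussian density, the remainder after order $q$ has $L_1$ norm at most $C_qu^{q+1}$.

After averaging over the two random outputs, the terms up to order $q$ coincide. There are $O(\delta^{-p})$ independent cells. So the total variation distance between the two observation laws is at most

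$$C_q\delta^{-p}\big(\delta^{2+p}/\varepsilon^2\big)^{(q+1)/2}=C_q\delta^{-p}\varepsilon^{\kappa(q+1)/2}.\tag{E1}$$

Choose $q$ so large that (E1) tends to zero as $\varepsilon\to0$.

Suppose that an estimator has accuracy $c_1b_m/8$ at level $\eta$. Draw $t$ uniformly from $I$, and decide for $\Theta^{(1)}$ if $\|\hat\Theta(t)\|>c_1b_m/4$. Since $\mathbb E|X_i(t)|=O(\delta)=o(b_m)$, each error probability of this test is at most

$$1/3+1/10+o(1).$$

Their sum stays below one by a fixed margin, which contradicts (E1). Thus $R_{\rm wn}\ge c_1b_m/8\ge c_\kappa\varepsilon^{\beta+\kappa}$. ∎

### F. Proofs of Corollaries

*Corollary 1.* By Theorem 1, the analytic function $\det W$ has finitely many zeros. Remove a neighborhood of them of measure $\eta/2$, and apply Theorem 2 at level $\eta/2$. Its condition holds on the remaining set for small $\delta$, since $T\to0$. The construction of Appendix C is local, so it applies on an interval where $\det W\ne0$. ∎

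*Corollary 2.* For $t\ge T$, the last update time $t'$ is uniform on $(t-T;t]$. If neither $t$ nor $t'$ belongs to $E$, then (12) and (B1) bound the error by $Ca_m$. The remaining instants have expected measure at most $2|E|$. The vector $\Upsilon$ is accumulated in $n$ states, and the estimate is held in $n$ more. ∎

*Corollary 3.* It suffices to show that $\xi^Tx+\zeta^Tu\equiv0$, with jump functions $\xi$ and $\zeta$, implies $\xi=0$ and $\zeta=0$. Applying $D^k$ gives

$$\xi^TA^kx+\sum_{j<k}\xi^TA^{k-1-j}Bu^{(j)}+\zeta^Tu^{(k)}=0,\qquad k=0,\dots,d.$$

Add these equations with the coefficients $\alpha_k$ of the characteristic polynomial of $A$, where $\alpha_d=1$. The state cancels by the Cayley–Hamilton theorem. The coefficient of $u^{(j)}$ is the jump function

$$\alpha_j\zeta^T+\sum_{k>j}\alpha_k\xi^TA^{k-1-j}B,$$

and it vanishes by Theorem 1. Taking $j=d,d-1,\dots,0$ yields $\zeta=0$ and $\xi^TA^kB=0$ for $k<d$. Controllability gives $\xi=0$. ∎

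*Corollary 4.* Cut off $F$ outside a ball containing $X$ in its interior. Let $y_\xi$ be the output of the jump-free solution that equals $\xi$ at time $t$. The map $\xi\mapsto(H_jy_\xi(t))_{j\le m}$ is $O(T)$-close to $O_t$ in $C^1$ on this ball. For small $\eta$, its lower Lipschitz constant on $X$ is therefore at least $\sigma_0/2$.

Let $\hat x(t)\in X$ be a measurably chosen best fit of this map to $(H_jy(t))_{j\le m}$. Apply Proposition 2 to the measure $J$ with masses $\|[x](s)\|$, and fix $t\notin E$. The function $g=\chi(x(\cdot),\cdot)-y_{x(t)}$ belongs to $S^m$, and $J_g\le CJ$. By Gronwall's inequality, $|D^jg|\le Ca_{m-1}$ on $[t-T;t]$.

Proposition 1 and (9) show that the residual of the true state is at most $Ca_m$. The residual of $\hat x(t)$ is no larger, so $\|\hat x(t)-x(t)\|\le Ca_m$. ∎
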